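# A Sharp Limit for Deep ReLU Binary Classifiers Trained with Hinge Loss: When Training Erases a Class

Claude

*Autonomous unpublished manuscript*

**Abstract**—Getu, Kaddoum, and Bennis state that the testing error of a biasless ReLU network trained with hinge loss is asymptotically at most 1/2 when the norm of its penultimate layer diverges. We show that 1/2 cannot be lowered, and we find how fast the norm must diverge for training to succeed. We consider width $m$, depth $K$ at least a fixed power of $m$, Gaussian hidden layers, an output layer initialized at zero, and gradient flow on all layers. Let the initial penultimate norm be $e^{(\nu+o(1))K/m}$. If $0<\nu<1$, the testing error is at least 1/2 at all times with probability tending to one, even for two noiseless training points. Training then drives the features of one class to exactly zero. If $\nu>1$, training finds the optimum detector of antipodal signals. In particular, weight variance $2/(m-4)$ fails forever, whereas $2/(m-5)$ succeeds.

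**Index Terms**—Deep learning, hinge loss, dying ReLU, gradient flow, fundamental limits.

## 1 Introduction

### 1.1 Related Works

Gradient methods fit separated data with a ReLU feedforward neural network (FNN) whose width is a large polynomial in its depth [2]. A large output scale can play a similar role, through lazy training [3].

For networks much deeper than they are wide, the standard obstruction is the *dying ReLU*. Lu *et al.* [4] and Rister and Rubin [5] bound the probability that a network is constant at initialization, and Cheridito *et al.* [6] use such events to prove that stochastic gradient descent (SGD) fails. This probability is at most $K2^{-m}$ [4], so the obstruction needs depth exponential in the width. Death caused by momentum is analyzed for a single ReLU in [7]. For deep linear networks, [8] and [9] prove exponential lower bounds on the training time.

The random network itself is better understood. The growth of its activations is computed in [10], [11]. Jakub and Nica [12] find that the angle between two inputs decays at rate about $1/m$ per layer, and Haas *et al.* [13] compute Lyapunov exponents of gated products. Matzberger and Prochno [14] quantify how depth hides the sign of a scalar input. Bartlett *et al.* [15] show that certain deep random networks, much wider than they are deep, have the same sign on all inputs. These results do not say whether training can undo the collapse.

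### 1.2 Motivation and Context

The authors of [1] study biasless ReLU FNNs with scalar input. Their Theorem 1 bounds the limiting error by 1/2 in two regimes. In the first, the penultimate norm diverges for both classes. In the second, it diverges for one class and vanishes for the other. This leaves open whether training reaches the second regime, whether 1/2 can be improved, and what selects the regime.

### 1.3 Contributions

1. We prove that training at polynomial depth converges to the second regime, with error at least 1/2 throughout. To our knowledge, earlier proofs that depth makes training fail permanently needed a network that is dead at initialization.
2. We locate the threshold in the initial penultimate norm above which training reaches the first regime and is optimal.
3. We show that $m^4$ random ReLU layers send all inputs into one thin cone, even after adversarial weight changes of inverse polynomial size.

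Section 2 gives the setup and Section 3 poses the problems. Section 4 states the limits, Section 5 applies them to signal detection, and Section 6 concludes. The proofs form the supplementary material.

*Notation*: $\rho(x)=\max(x,0)$ acts entrywise, $\mathbf 1$ is the all-ones vector, and $\mathcal Q$ is the Gaussian tail function. Norms are Euclidean for vectors, including the vector $\theta$ of all weights, and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$. "W.h.p." means with probability tending to one as $m\to\infty$. Constants $c,C>0$ may change from line to line and depend only on $\nu$ and the training set.

## 2 Prelude and System Setup

### 2.1 Prelude

**Definition 1 (Biasless ReLU FNN).** Let $D=K-1$. The weights are $W_1\in\mathbb R^m$, $W_2,\dots,W_D\in\mathbb R^{m\times m}$, and $w\in\mathbb R^m$. The scalar input is multiplied by a fixed gain $\kappa>0$. Put
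$$h_0^\pm=\pm\kappa,\qquad z_l^\pm=W_lh_{l-1}^\pm,\qquad h_l^\pm=\rho(z_l^\pm),\qquad a=w^\top h_D^+,\qquad b=w^\top h_D^- .$$
The *penultimate norms* are $H^\pm=\|h_D^\pm\|$. By homogeneity, the FNN computes $\Phi(x)=a\rho(x)+b\rho(-x)$.

For a training set $\{(x_i,y_i)\}_{i=1}^N$ with $x_i\ne0$ and $y_i=\pm1$, the mean hinge loss is
$$L=\ell_+(a)+\ell_-(-b),\qquad \ell_\pm(s)=\frac1N\sum_{i:\,\pm x_i>0}\rho(1-y_ix_is).$$
The functions $\ell_\pm$ are convex and piecewise linear.

**Definition 2 (Gradient flow).** A gradient flow is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, that satisfies, for almost every $t$,
$$\dot w=\alpha h_D^+-\beta h_D^-,\qquad \dot W_l=P_l^+(h_{l-1}^+)^\top-P_l^-(h_{l-1}^-)^\top .$$
Here $\alpha\in-\partial\ell_+(a)$ and $\beta\in-\partial\ell_-(-b)$. The vectors $P_l^\pm$ are back-propagated from $W_K=w^\top$, $P_K^+=\alpha$, and $P_K^-=\beta$. That is, $(P_l^\pm)_i$ equals $(W_{l+1}^\top P_{l+1}^\pm)_i$ if $(z_l^\pm)_i>0$, equals zero if $(z_l^\pm)_i<0$, and is unrestricted otherwise.

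This covers every convention for $\rho'(0)$. It also covers every Clarke subgradient flow, so gradient flows exist (see [22]).

### 2.2 System Setup

Fix any training set such that
$$\mu_\pm:=\frac1N\sum_{i:\,\pm x_i>0}y_ix_i>0. \tag{1}$$
The simplest example is $\{(1,1),(-1,-1)\}$. Since $\ell_\pm'(0)=-\mu_\pm$, every minimizer of $\ell_\pm$ is at least $1/\max_i|x_i|$.

The initial weights are independent. The entries of $W_1$ are $\mathcal N(0,m\sigma^2)$ and those of $W_2,\dots,W_D$ are $\mathcal N(0,\sigma^2)$, where $1\le m\sigma^2\le4$. This includes the LeCun and He variances. The output layer starts at $w=0$, as in [23].

We let $m\to\infty$, with $K$, $\sigma$, and $\kappa$ depending on $m$ so that
$$\ln\kappa+K\Big(\frac12\ln\frac{m\sigma^2}{2}-\frac5{4m}\Big)=(\nu+o(1))\frac Km \tag{2}$$
for a constant $\nu$. By Lemma 5, this says that initially $H^\pm=e^{(\nu+o(1))K/m}$ w.h.p.

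## 3 Problem Formulation

For a test pair $(x,y)$ with equally likely labels, the misclassification probability of [1] is $P_e=\mathbb P(y\Phi(x)\le0)$. If $ab\ge0$, then $\Phi$ does not take both signs, and so $P_e\ge1/2$. The initial penultimate norms diverge for every $\nu>0$.

**Problem 1.** Does this divergence force $P_e<1/2$ after sufficiently long training?

**Problem 2.** For which $\nu$ does training lead to $(H^-,H^+)\to(0,\infty)$, up to exchanging the classes, and for which to $(\infty,\infty)$?

## 4 Asymptotic Testing Performance Limits

### 4.1 Performance Limits Below the Threshold

**Theorem 1.** *Let $0<\nu<1$. There is $C_0=C_0(\nu)$ such that, if $m^{C_0}\le K\le e^{m/C_0}$, then w.h.p. every gradient flow has the following properties.*

1. *For all $t\ge0$ we have $ab\ge0$, and hence $P_e\ge1/2$.*
2. *The weights converge. In the limit, one of $H^+,H^-$ is zero and the other exceeds $e^m$.*
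3. *If $H^-=0$ in the limit, then $a>0$ and $L=\min\ell_++\ell_-(0)$ there. The other case is symmetric.*

*Proof.* See Appendix D of the supplementary material.

**Remark 1.** The constant 1/2 cannot be lowered in either regime of [1]. The limit realizes the regime $(0,\infty)$. At the time $t_0$ in the proof, both norms diverge and $ab>0$.

**Remark 2.** The failure is caused by training the hidden layers. Initially $h_D^+$ and $h_D^-$ are linearly independent (Lemma 5), so training $w$ alone would reach the global minimum.

**Remark 3.** The limit still reveals the sign of $x$ through whether its output is exactly zero. What fails is the sign rule that the hinge loss trains and that [1] evaluates.

**Remark 4.** The mechanism is as follows. Many blocks of layers act as barriers that make the two classes almost parallel. An intact barrier shields all later hidden layers from the gradient, so barriers must be broken one at a time. Breaking $J$ of them takes path length proportional to $J$. The flow erases one class within path length proportional to $\sqrt J$.

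### 4.2 Performance Limits Above the Threshold

**Theorem 2.** *Let $\nu>1$. There is $C_0$ such that, if $m^{C_0}\le K\le e^{m/C_0}$, then w.h.p. every gradient flow stops before time 1 at a global minimizer of $L$. There $a>0>b$ and $H^\pm=e^{(\nu+o(1))K/m}$.*

*Proof.* See Appendix E of the supplementary material.

**Remark 5.** Theorem 2 is a lazy-training argument in the spirit of [3]. It shows that the endpoint $\nu=1$ in Theorem 1 is exact.

## 5 Application to BPSK Detection

The test problem of [1] is binary phase shift keying (BPSK), where $x=y\sqrt{\mathcal E_b}+z$ and $z\sim\mathcal N(0,N_0/2)$. The optimum error is $\tilde P_e=\mathcal Q(\sqrt{2\mathcal E_b/N_0})$. Since $\mathbb E\mu_\pm=\sqrt{\mathcal E_b}/2$, condition (1) holds almost surely for all large $N$, at every signal-to-noise ratio.

The table below follows from (2) and the two theorems. We report no computer experiments.

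| Variance $\sigma^2$ | Gain $\kappa$ | Range | $P_e$ of the limiting network |
|---|---|---|---|
| $2/(m-\tau)$ | $1$ | $5/2<\tau<9/2$ | $(1+\tilde P_e)/2$ |
| $2/(m-\tau)$ | $1$ | $\tau>9/2$ | $\tilde P_e$ |
| $2/m$ (He) | $e^{sK/m}$ | $5/4<s<9/4$ | $(1+\tilde P_e)/2$ |
| $2/m$ (He) | $e^{sK/m}$ | $s>9/4$ | $\tilde P_e$ |

The excess over 1/2 comes from samples of the surviving class that noise moves onto the erased half-line.

## 6 Conclusions and Research Outlook

A diverging penultimate norm does not make a hinge-loss classifier better than a coin. At the depths considered here, the decisive scale is $e^{K/m}$.

Our exponent $C_0$ is large and not optimized. The proof does not cover $\nu\le0$, $\nu=1$, a Gaussian output layer, a Tanh output, or discrete SGD and Adam. These cases remain open, as does the smallest depth at which training erases a class.

## References

[1] T. M. Getu, G. Kaddoum, and M. Bennis, "Fundamental limits of deep learning-based binary classifiers trained with hinge loss," arXiv:2309.06774.

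[2] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," *ICML*, 2019.

[3] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[4] L. Lu, Y. Shin, Y. Su, and G. E. Karniadakis, "Dying ReLU and initialization: Theory and numerical examples," arXiv:1903.06733.

[5] B. Rister and D. L. Rubin, "Probabilistic bounds on neuron death in deep rectifier networks," arXiv:2007.06192.

[6] P. Cheridito, A. Jentzen, and F. Rossmannek, "Non-convergence of stochastic gradient descent in the training of deep neural networks," arXiv:2006.07075.

[7] I. Arnekvist, J. F. Carvalho, D. Kragic, and J. A. Stork, "The effect of target normalization and momentum on dying ReLU," arXiv:2005.06195.

[8] O. Shamir, "Exponential convergence time of gradient descent for one-dimensional deep linear neural networks," *COLT*, 2019.

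[9] W. Hu, L. Xiao, and J. Pennington, "Provable benefit of orthogonal initialization in optimizing deep linear networks," *ICLR*, 2020.

[10] B. Hanin and M. Nica, "Products of many large random matrices and gradients in deep neural networks," *Commun. Math. Phys.*, 2020.

[11] C. Kogler, T. Schwarz, and S. Kittle, "Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks," arXiv:2602.10949.

[12] C. Jakub and M. Nica, "Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization," *JMLR*, 2024.

[13] N. Haas, F. Gatine, A. M. Cosse, and Z. Bouraoui, "Why deep Jacobian spectra separate: Depth-induced scaling and singular-vector alignment," arXiv:2602.12384.

[14] S. Matzberger and J. Prochno, "The information cost of depth in random ReLU networks," arXiv:2612.30696.

[15] P. L. Bartlett, S. Bubeck, and Y. Cherapanamjeri, "Adversarial examples in multi-layer random ReLU networks," *NeurIPS*, 2021.

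[16] B. Grünbaum, "Grassmann angles of convex polytopes," *Acta Math.*, 1968.

[17] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, 1962.

[18] B. Hanin and D. Rolnick, "Complexity of linear regions in deep networks," *ICML*, 2019.

[19] B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli, "Fractional moment bounds and disorder relevance for pinning models," *Commun. Math. Phys.*, 2009.

[20] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

[21] A. Elhishi, C. Roux, and A. d'Aspremont, "Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization," arXiv:2612.01289.

[22] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, 2021.

[23] H. Zhang, Y. N. Dauphin, and T. Ma, "Fixup initialization: Residual learning without normalization," *ICLR*, 2019.

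---

# Supplementary Material

Throughout, $m$ is sufficiently large.

## Appendix A: Deterministic Inequalities

Let $u_l^\pm=h_l^\pm/\|h_l^\pm\|$, with $u_l^\pm=0$ if $h_l^\pm=0$. Put
$$d_l=\|u_l^+-u_l^-\|,\quad \gamma_l^\pm=\|\rho(W_lu_{l-1}^\pm)\|,\quad p_l^\pm=\|h_{l-1}^\pm\|P_l^\pm,\quad A=\alpha a,\quad B=\beta b .$$
We call $\gamma_l^\pm$ the *gains*, since $\|h_l^\pm\|=\kappa\gamma_1^\pm\cdots\gamma_l^\pm$. The identities (4) below are balancedness laws of the kind found in [20].

**Lemma 1.** *For almost every $t$,*
$$\dot L=-\|\dot\theta\|^2,\qquad A=\gamma_l^+\langle p_l^+,u_l^+\rangle,\qquad B=\gamma_l^-\langle p_l^-,u_l^-\rangle, \tag{3}$$
$$\tfrac{d}{dt}(\gamma_1^+)^2=2A,\qquad \tfrac{d}{dt}(\gamma_1^-)^2=-2B,\qquad \tfrac{d}{dt}\|w\|^2=2(A-B), \tag{4}$$
$$|A|\le\gamma_1^+\|\dot\theta\|,\qquad |B|\le\gamma_1^-\|\dot\theta\|, \tag{5}$$
$$\|p_l^+-p_l^-\|\le2\|\dot\theta\|,\qquad d_{l-1}\|p_l^\pm\|\le2\|\dot\theta\|\qquad(2\le l\le D). \tag{6}$$

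*Proof.* An absolutely continuous function has zero derivative almost everywhere on each level set. The choices made at kinks therefore do not affect the chain rule, which gives $\dot L=-\|\dot\theta\|^2$. Definition 2 gives $\langle P_l^\pm,z_l^\pm\rangle=\langle P_l^\pm,h_l^\pm\rangle=\langle P_{l+1}^\pm,z_{l+1}^\pm\rangle$, which proves the rest of (3).

The vector $P_1^\mp$ vanishes on the support of $\rho(\pm W_1)$. Hence $\langle\rho(W_1),\dot W_1\rangle=A$ and $\langle\rho(-W_1),\dot W_1\rangle=B$. Together with $\langle w,\dot w\rangle=A-B$, this gives (4) and (5).

If both $u_{l-1}^\pm$ are nonzero, their sum and difference are orthogonal, so
$$4\|\dot W_l\|_F^2=\|p_l^++p_l^-\|^2d_{l-1}^2+\|p_l^+-p_l^-\|^2\|u_{l-1}^++u_{l-1}^-\|^2 .$$
Nonnegativity gives $d_{l-1}\le\sqrt2\le\|u_{l-1}^++u_{l-1}^-\|$, and (6) follows. If one of $u_{l-1}^\pm$ is zero, so is the corresponding $p_l^\pm$, and (6) is immediate. ∎

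The next lemma is a Łojasiewicz-type inequality for two inputs with different activation patterns. Compare [21] for linear networks.

**Lemma 2.** *Let $\Gamma\ge100$ and $k<D$. Suppose that (3), (5), and (6) hold, that $\|W_l\|\le\Gamma$ for $l\le k+1$, and that $0<\|\dot\theta\|\le\Gamma|A-B|$. If $|A|\ge|B|$, then $\gamma_1^+\cdots\gamma_k^+\ge\Gamma^{-9k^3}$. If $|B|\ge|A|$, the same holds for the gains $\gamma_l^-$.*

*Proof.* By symmetry assume $|A|\ge|B|$. Scale all back-propagated vectors so that $\|\dot\theta\|=1$. Then $f=A-B$ satisfies $|f|\ge1/\Gamma$, and $1/(2\Gamma)\le|A|\le\Gamma$. By (3), (5), and (6),
$$\gamma_1^+\ge\frac1{2\Gamma},\qquad \gamma_l^+\ge\frac{d_{l-1}}{4\Gamma}\quad(l\ge2).$$

Let $\zeta=\Gamma^{-3k-4}$. It suffices to prove $\gamma_l^+\ge\zeta^k/(4\Gamma)$ for all $l\le k$. Let $j\in[2,k]$ be the first index with $d_j\le\zeta d_{j-1}$. Since $d_1\ge1$, the bound holds for $l\le j$, and for all $l\le k$ if there is no such $j$.

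Put $y_l^\pm=W_{l+1}^\top p_{l+1}^\pm$ and $S_l=\langle y_l^+-y_l^-,u_l^+\rangle$. Then $\|y_l^+-y_l^-\|\le2\Gamma$, and $y_l^\pm=\gamma_l^\pm p_l^\pm$ on the support of $u_l^\pm$. We prove by induction that
$$d_l\le2\zeta\Gamma^{3(l-j)},\qquad |f-S_l|\le\zeta\Gamma^{3(l-j)+2}\qquad(j\le l\le k). \tag{7}$$

For $l=j$ we have $f-S_j=\langle y_j^-,u_j^+-u_j^-\rangle$. On the union of the two supports, $y_j^-$ has norm at most $4\Gamma/d_{j-1}+2\Gamma$. Hence $|f-S_j|\le7\Gamma\zeta$.

Assume (7) at $l-1$, and omit the subscript $l$ on vectors and gains. Let $v^\pm=W_lu_{l-1}^\pm$ and $S'=\langle p^+-p^-,\rho(v^+)\rangle$. We have $S_{l-1}=\langle p^+-p^-,v^+\rangle$, and $p^+-p^-$ vanishes where both $v^\pm$ are negative. Therefore
$$|S'-S_{l-1}|\le2\|v^+-v^-\|\le2\Gamma d_{l-1}.$$
It follows that $|S'|\ge1/(2\Gamma)$. Thus $\gamma^+\ge1/(4\Gamma)$, which is the required bound on the gain. It also gives $d_l\le8\Gamma^2d_{l-1}$.

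Next,
$$S_l-S'=(\gamma^+-\gamma^-)\langle p^-,u^+\rangle-\langle y^--\gamma^-p^-,u^+\rangle .$$
The first term is at most $\Gamma d_{l-1}(2+|A|/\gamma^+)\le5\Gamma^3d_{l-1}$ in absolute value. The second involves only coordinates in $\operatorname{supp}u^+\setminus\operatorname{supp}u^-$. On these coordinates $u^+$ has norm at most $d_l$, and
$$y^--\gamma^-p^-=(y^--y^+)+\gamma^-(p^+-p^-)+(\gamma^+-\gamma^-)p^+$$
has norm at most $6\Gamma$. Altogether $|S_l-S_{l-1}|\le\Gamma^4d_{l-1}$, which proves (7) at $l$. ∎

## Appendix B: Collapse Under Adversarial Perturbations

The proof below uses Grassmann angles [16], Wendel's sign symmetry [17], first-moment counts of linear regions in the spirit of [18], and a fractional moment with a change of measure as in [19].

**Lemma 3.** *Fix $C_1\ge1$, and put $n=m^4$ and $\epsilon=m^{-2C_1-32}$. Consider $n$ ReLU layers with independent $m\times m$ matrices of $\mathcal N(0,\sigma^2)$ entries. Let $\bar u$ be the normalized image of a fixed unit vector $u\ge0$. W.h.p., uniformly in $u$, the following holds. After any perturbation of norm at most $\epsilon$ in each matrix, the layers send every $h\ge0$ to zero or to a vector within angle $m^{-C_1}$ of $\bar u$.*

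*Proof.* A *piece* is a nonempty polytope $\mathcal P\subset\{x:\mathbf 1^\top x=1,\ \|x\|\le2\}$. Let $\varphi_j(\mathcal P)$ be the probability that $\mathcal P$ meets the kernel of a standard Gaussian $j\times m$ matrix. Thus $\varphi_0=1$, and $\varphi_j=0$ for $j>\dim\mathcal P$. Define the potential
$$\Psi(\mathcal P,u)=\min_{x\in\mathcal P}\angle(x,u)+\sum_{j\ge1}m^{4j}\varphi_j(\mathcal P).$$
The angular diameter of $\mathcal P$ is at most $\pi\varphi_1(\mathcal P)$. So all of $\mathcal P$ lies within angle $\Psi(\mathcal P,u)$ of $u$.

*Step 1: Thickening.* Let $\mathcal O=\{v:\mathbf 1^\top v=0,\ \|v\|_1\le1\}$. We claim that
$$1+\Psi(\mathcal P+s\mathcal O,u)\le(1+sm^5)^m\,(1+\Psi(\mathcal P,u)). \tag{8}$$

For a Gaussian row $g$, let $g^0$ be its projection onto $\mathbf 1^\perp$. If the kernel meets $\mathcal P+s\mathcal O$, then some $x\in\mathcal P$ lies in all the slabs $|\langle g,x\rangle|\le s\|g^0\|$.

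On $\mathcal P$ we have $\langle g,x\rangle=\xi+\langle g^0,x\rangle$, where $\xi\sim\mathcal N(0,1/m)$ is independent of $g^0$. If a fixed convex subset of $\mathcal P$ meets the slab but not its central hyperplane, then $\xi$ lies in one of two intervals of length $s\|g^0\|$. This has probability at most $sm$. Replacing the slabs by hyperplanes one at a time gives
$$\varphi_j(\mathcal P+s\mathcal O)\le\sum_i\binom ji(sm)^i\varphi_{j-i}(\mathcal P).$$
Multiplying by $m^{4j}$ and summing over $j<m$ gives (8).

*Step 2: One layer.* Let $G$ be a standard Gaussian $m\times m$ matrix. For $I\subseteq\{1,\dots,m\}$, put
$$\mathcal P_I=\{x\in\mathcal P:\ G_Ix\ge0,\ G_{I^c}x\le0\},$$
where subscripts on $G$ select rows. If $\rho(G\mathcal P_I)$ contains nonzero vectors, their normalizations to coordinate sum 1 form a piece. We call it a *child* of $\mathcal P$. Set
$$\omega=1+\frac{\mathbf 1^\top G\mathbf 1}{24\,m\|G\|_F},\qquad \vartheta=\frac1{144m^2}.$$
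The variable $24(\omega-1)$ is one coordinate of a uniform unit vector in $\mathbb R^{m^2}$. Hence $0<\omega\le2$ and, by symmetry, $\mathbb E\,\omega^{-1}\le1+\vartheta/2$. We claim that, for $j\ge1$,
$$\mathbb E\Big[\omega\sum_{\text{children }\mathcal P'}\varphi_j(\mathcal P')\Big]\le(1-\vartheta)\varphi_j(\mathcal P)+\sum_{i\ge1}(12m)^i\varphi_{j+i}(\mathcal P). \tag{9}$$

We may assume $j<m$. Let $F$ be an independent standard Gaussian $j\times m$ matrix, whose subscripts select columns. We must count the sets $I$ for which some $x\in\mathcal P_I$ has $\rho(Gx)\ne0$ and $F\rho(Gx)=0$.

For disjoint sets $S,T$, let $V_{S,T}=\ker(F_SG_S)\cap\ker G_T$. Let $x_{S,T}$ be the point of least norm in $\mathcal P\cap V_{S,T}$, if this set is nonempty. Call $(S,T)$ *realized* if $Gx_{S,T}$ is positive on $S$ and negative outside $S\cup T$.

For a counted set $I$, let $x$ be the point of least norm in $\mathcal P_I\cap\ker(F_IG_I)$. Let $S$ and $T$ index the positive and zero coordinates of $Gx$. All points of $\mathcal P\cap V_{S,T}$ near $x$ lie in $\mathcal P_I\cap\ker(F_IG_I)$, so convexity gives $x=x_{S,T}$. Thus $(S,T)$ is realized and $S\subseteq I\subseteq S\cup T$.

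Negating a row of $G$ together with the same column of $F$ preserves their joint law and $V_{S,T}$. At most one of the $2^{m-|T|}$ such sign changes outside $T$ realizes $(S,T)$. Therefore
$$\mathbb P\big((S,T)\text{ is realized}\big)\le2^{|T|-m}\,\mathbb P(\mathcal P\cap V_{S,T}\ne\emptyset). \tag{10}$$
We distinguish three cases.

*(a) $S\ne\emptyset$ and $|T|=i\ge1$.* Since $F_S$ has a nontrivial kernel, almost surely $|S|>j$. The last probability in (10) is then $\varphi_{j+i}(\mathcal P)$. There are at most $\binom mi2^{m-i}$ pairs, each accounting for at most $2^i$ sets $I$. The expected count is at most $(2m)^i\varphi_{j+i}(\mathcal P)$.

*(b) $S=\emptyset$.* By Carathéodory's theorem, $I\subseteq T$ almost surely contains $j+1$ indices whose columns in $F$ have a positive linear dependence. So $|T|=j+i$ with $i\ge1$. A given $(j+1)$-set has this property with probability $2^{-j}$, independently of $G$. There are at most $2^m$ sets $T$, at most $m^{i-1}$ such subsets of each, and $2^{i-1}$ sets $I$ between the subset and $T$. By (10), the expected count is at most $(4m)^i\varphi_{j+i}(\mathcal P)$.

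Since $\omega\le2$, cases (a) and (b) are covered by the last sum in (9).

*(c) $T=\emptyset$, $I=S$, and $|S|>j$.* Let $\mathcal E$ be the event that $(S,\emptyset)$ is realized. Write $V=V_{S,\emptyset}$, $x=x_{S,\emptyset}$, $\hat x=x/\|x\|$, and $z=G\hat x$. Let $\Pi$ be the orthogonal projection onto $\{v:F_Sv_S=0\}$.

Given $F$, the matrices $\Pi G$ and $G-\Pi G$ are independent, and $V=\ker(G-\Pi G)$. So, given $F$ and $V$, the vector $z$ is $\mathcal N(0,\Pi)$. Its coordinates are almost surely nonzero, and hence exactly one sign change realizes the pair when $V$ meets $\mathcal P$.

The map $G\mapsto2G\hat x\hat x^\top-G$ negates $G-\Pi G$ and multiplies $\Pi G$ by an orthogonal matrix that depends only on $V$. It therefore preserves the law of $G$, as well as $V$, $z$, and $\mathcal E$. Averaging over this map replaces $\mathbf 1^\top G\mathbf 1$ by $\mathbf 1^\top z/\|x\|$.

On $\mathcal E$ we have $\mathbf 1^\top z=\sum_{i\in S}|z_i|-\sum_{i\notin S}|z_i|$, an expression invariant under sign changes. Also $\Pi_{ii}=1$ for $i\notin S$, and
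$$\sum_{i\in S}\sqrt{\Pi_{ii}}\le\sum_{i\in S}\frac{1+\Pi_{ii}}2=|S|-\frac j2 .$$
Consequently
$$\mathbb E[\mathbf 1^\top G\mathbf 1;\mathcal E]\le2^{-m}\sqrt{2/\pi}\;\mathbb E\big[\|x\|^{-1};\,\mathcal P\cap V\ne\emptyset\big]\,(2|S|-m-j/2).$$

The event $\mathcal E$ is invariant under scaling $G$, and $\|G\|_F$ is independent of $G/\|G\|_F$. Using $1/2\le\|x\|^{-1}\le\sqrt m$, we obtain
$$\mathbb E[\omega;\mathcal E]\le2^{-m}\varphi_j(\mathcal P)\,\big[1+q\,(2|S|-m-j/2)\big],\qquad 2\vartheta\le q\le Cm^{-3/2}.$$
The number $q$ does not depend on $S$, because $V$ is always a uniform subspace of codimension $j$. The bracket is positive for every subset $S$. Summing over all subsets gives $(1-qj/2)\varphi_j(\mathcal P)$, which proves (9).

*Step 3: The distance term.* Let $u'$ be the normalized image of $u$, and let $x\in\mathcal P$ minimize $\angle(x,u)$. Apply (9) with $j=1$ to the segment from $x$ to $u/\mathbf 1^\top u$. The $\omega$-weighted expected angular length of its image is at most $(1-\vartheta)\angle(x,u)$.

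This length bounds $\angle(\rho(Gx),u')$ unless a point of the segment is sent to zero. If that happens and $u'\ne0$, then almost surely some pair $(\emptyset,\{i\})$ is realized for the segment. By (10), this has probability at most $m2^{1-m}\angle(x,u)/\pi$. This controls the distance term of the child that contains the image of $x$, if there is one.

Every other child has distance term at most $\pi/2$. The least-norm argument without $F$ shows that the number of nonempty sets $\mathcal P_I$ is at most $\sum_T2^{|T|}\mathbb I\{\mathcal P\cap\ker G_T\ne\emptyset\}$. So the expected number of other children is at most $\sum_{i\ge1}(2m)^i\varphi_i(\mathcal P)$. Together with (9), this gives
$$\mathbb E\Big[\omega\sum_{\mathcal P'}\Psi(\mathcal P',u');\,u'\ne0\Big]\le\big(1-\vartheta+O(m^{-3})\big)\Psi(\mathcal P,u). \tag{11}$$

*Step 4: Iteration.* Let $\delta=m^{-C_1-12}$. Start with one piece, the standard simplex. At each layer, with $u$ the current unperturbed direction, do the following.

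1. Replace all pieces with $\Psi\le\delta$ by the single piece $u/\mathbf 1^\top u+2\sqrt m\,\delta\,\mathcal O$, which contains them.
2. Add $\delta^2\mathcal O$ to every piece.
3. Replace every piece by its children.

Let $Z_l$ be the total potential after $l$ layers. Set $Z_l=0$ once the image of $u$ is zero, an event of probability at most $n2^{-m}$.

By (8), the thickened merged piece has potential at most $\delta m^7$. Thickening multiplies every other potential by at most $1+4\delta m^6$. Thus (11) gives
$$\mathbb E[\omega Z_l\mid\text{past}]\le(1-0.8\vartheta)Z_{l-1}+\delta m^7.$$
The Cauchy–Schwarz inequality and $\mathbb E\,\omega^{-1}\le1+\vartheta/2$ now yield
$$\mathbb E\sqrt{Z_l}\le(1-\vartheta/8)\,\mathbb E\sqrt{Z_{l-1}}+2\sqrt{\delta m^7}.$$
Since $Z_0\le m^{5m}$, we get $\mathbb E\sqrt{Z_n}=O(m^{-(C_1+1)/2})$. So $Z_n\le m^{-C_1}$ w.h.p.

It remains to show that the pieces contain every perturbed trajectory. Each row of $G^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. Hence w.h.p. all $n$ matrices satisfy $\|G^{-1}\|\le m^6$. For $x$ in the simplex and $\|E\|\le\epsilon$, we can then write $(\sigma G+E)x=\sigma G(x+v)$ with $\|v\|_1\le m^7\epsilon=\delta^2/m$. A positive multiple of $x+v$ lies in $x+\delta^2\mathcal O$. By induction, every nonzero perturbed trajectory lies in a piece after normalization. ∎

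## Appendix C: The Network Near Its Initialization

Let $\bar u_l$, $\bar\gamma_l$, and $\Sigma_l$ be the initial direction, gain, and diagonal activation matrix of the positive input. Let $N_l=\operatorname{tr}\Sigma_l$. For $K\le e^{m/C_0}$, standard Gaussian and binomial tail bounds give, w.h.p.,
$$1\le(\gamma_1^\pm(0))^2\le5m,\qquad \|W_l(0)\|\le5,\qquad \tfrac12\le\bar\gamma_l\le2,\qquad N_l\ge m/4\qquad(2\le l\le D). \tag{12}$$
When computing moments, we condition on $N_l\ge m/4$ for all $l$. This changes probabilities by $o(1)$. The $N_l$ are then i.i.d. truncated binomial variables. Below, $\chi$ and $\chi'$ denote independent chi variables.

Fix $\lambda=\lambda_0/m$, with $\lambda_0=(1+\nu)/2$ for Theorem 1 and $\lambda_0=1/2$ for Theorem 2. The next proof uses the adapted norms of Pesin theory.

**Lemma 4.** *For $2\le l\le D$, there are random radii $\epsilon_l\in(0,1)$ and cones $\mathcal C_l$ containing the ball of radius $\epsilon_l$ around $\bar u_l$. The radii satisfy $\mathbb P(\epsilon_l\le t)\le m^Ct^c$, with $c,C$ depending only on $\lambda_0$. On the event (12), suppose that $\|W_l-W_l(0)\|\le\epsilon_l$ for all $l>k$. Let nonzero $h_k,h_k'\in\mathcal C_k$ have images $h_l,h_l'$ with directions $u_l,u_l'$. Then:*

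1. *For $l>k$, the preactivations are nonzero and have pattern $\Sigma_l$, the gain is $\bar\gamma_l(1+O(m^{-2}))$, and $h_l\in\mathcal C_l$.*
2. *For $l\ge k$, both $\|u_l-u_l'\|$ and $\big|\ln\frac{\|h_D'\|}{\|h_D\|}-\ln\frac{\|h_l'\|}{\|h_l\|}\big|$ are at most $e^{-\lambda(l-k)}$.*

*Proof.* For $v\perp\bar u_{l-1}$, let $U_lv$ be the projection of $\Sigma_lW_l(0)v/\bar\gamma_l$ onto $\bar u_l^\perp$. Given the earlier layers, $\|U_lv\|/\|v\|$ has the law of $\chi'_{N_l-1}/\chi_{N_l}$. By Stirling's formula, its $s$th moment is $1-s(1-s)/m+O(m^{-2})$.

Put $s=(1-\lambda_0)/3$ and $\lambda'=\lambda+s/m$. On $\bar u_l^\perp$ define
$$|v|_l=\max_{l\le i\le D}e^{\lambda'(i-l)}\|U_i\cdots U_{l+1}v\|,\qquad \Theta_l=\max_{\|v\|=1}|v|_l .$$
Then $\|v\|\le|v|_l$ and $|U_lv|_l\le e^{-\lambda'}|v|_{l-1}$. Summing over $i$ and over an orthonormal basis gives
$$\mathbb E\,\Theta_l^s\le m\sum_{i\ge0}\Big(1-\frac{s^2}{2m}\Big)^i\le Cm^2.$$

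Let $\delta_l$ be the smallest absolute coordinate of $W_l(0)\bar u_{l-1}$, so that $\mathbb P(\delta_l\le t)\le m^{3/2}t$. Define
$$R_l=m^{-2}\min\Big(1,\ \min_{i\ge l}\delta_ie^{\lambda(i-l)}\Big),\qquad \epsilon_l=\frac{R_l}{m^2\Theta_l},$$
$$\mathcal C_l=\{t(\bar u_l+v):\ t\ge0,\ v\perp\bar u_l,\ |v|_l\le R_l\}.$$
The cone contains the stated ball. A union bound and Markov's inequality give the tail bound on $\epsilon_l$. Also $R_{l-1}\le e^\lambda R_l$.

For an input $\bar u_{l-1}+v\in\mathcal C_{l-1}$, the preactivation differs from $W_l(0)\bar u_{l-1}$ by at most $5R_{l-1}+2\epsilon_l<\delta_l$. The pattern is therefore $\Sigma_l$. The output equals $\bar\gamma_l(1+p(v))(\bar u_l+v')$, where
$$v'=\frac{U_lv+q(v)}{1+p(v)}.$$
Here $p$ and $q$ are affine. We have $|p|\le Cm^{-2}$, with Lipschitz constant $C$. We have $|q|_l\le CR_lm^{-2}$, with Lipschitz constant $Cm^{-2}$ in the adapted norms.

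Since $\lambda'-\lambda=s/m$, it follows that $|v'|_l\le R_l$ and that $v\mapsto v'$ is $e^{-\lambda}$-Lipschitz in these norms. This proves part 1 and gives $\|u_l-u_l'\|\le2m^{-2}e^{-\lambda(l-k)}$. The logarithms of the two gains at layer $i$ differ by at most $C\|u_{i-1}-u_{i-1}'\|$. Summing over $i>l$ proves part 2. ∎

**Barriers.** Choose $C_1\ge1$ so that $\mathbb P(\epsilon_l\le m^{-C_1})\le m^{-5}$. Take $n$ and $\epsilon$ from Lemma 3, and set
$$J=\lceil m^7/\epsilon^2\rceil,\qquad M=(2J+1)n,\qquad \eta=e^{-m^{3/2}},\qquad \eta_0=e^{-K^{3/4}}.$$
Choose $C_0$ large enough that $K\ge M^4$.

For $1\le j\le J$, *barrier* $j$ consists of layers $k-n+1,\dots,k+n$, where $k=2jn$ is its *middle*. It is *good* if its first $n$ layers satisfy the conclusion of Lemma 3 with $u=\bar u_{k-n}$, and if $\epsilon_l\ge m^{-C_1}$ for $k\le l\le k+n$.

Each barrier is good with probability $1-o(1)$. By Markov's inequality, w.h.p. at least $J/2$ barriers are good. Also, w.h.p. $\epsilon_l\ge\eta$ for all $l$. On these events we have the following property.

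> **(P)** If each layer of a good barrier has moved by at most $\epsilon$, and each later hidden layer by at most $\eta$, then $h_k^\pm\in\mathcal C_k$ at its middle $k$ and Lemma 4 applies. This holds whatever the earlier layers are.

**Lemma 5.** *W.h.p., uniformly over $\|\theta-\theta(0)\|\le\eta_0$,*
$$H^\pm=e^{(\nu+o(1))K/m},\qquad \|h_D^+\wedge h_D^-\|=e^{(2\nu-1+o(1))K/m},$$
$$\|h_D^\pm-h_D^\pm(0)\|\le H^\pm(0)/K,\qquad |\mu_+H^+-\mu_-H^-|\ge(H^++H^-)/m .$$

*Proof.* We first treat the layers up to $M$ at initialization. After the first layer, each neuron is active for both inputs with probability at least 1/4. A standard Gaussian $2\times2$ determinant has a bounded density. So, w.h.p., each of these layers has two jointly active neurons whose minor multiplies $\|h^+\wedge h^-\|$ by at least $\sigma^2/K$.

Hence $\|h_M^+\wedge h_M^-\|\ge\kappa^2K^{-2M}$ and $\kappa K^{-3M}\le\|h_M^\pm\|\le\kappa K^M$. A perturbation of size $\eta_0$ changes $h_M^\pm$ and their wedge product by a relative amount at most $\sqrt{\eta_0}$. By (P), both inputs use the patterns $\Sigma_l$ after layer $M$.

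Changing the signs of rows shows, as in [10], that $\Sigma_l$ is independent of the rows of $W_l(0)$ taken up to sign. Given the earlier layers, $\Sigma_lW_l(0)$ therefore multiplies the length of a vector by a variable with the law of $\sigma\chi_{N_l}$. It multiplies the area spanned by two vectors by a variable with the law of $\sigma^2\chi_{N_l}\chi'_{N_l-1}$. From $\mathbb E\ln\chi_i^2=\ln i-1/i+O(i^{-2})$, the mean logarithms of these factors are
$$\xi_1=\frac12\ln\frac{m\sigma^2}2-\frac{5+o(1)}{4m},\qquad \xi_2=2\xi_1-\frac{1+o(1)}m .$$

For $i=1$ or $2$, let $X_l=e^{-\xi_i}\wedge^i(\Sigma_lW_l(0))$, and put $\Xi=e^{K^{2/3}}$. Apply Bernstein's inequality, with a union bound over intervals and basis vectors. W.h.p., every product of consecutive $X_l$ has norm at most $\Xi$. Likewise, $X_D\cdots X_{M+1}$ shrinks $h_M^\pm(0)$, or their wedge product, by a factor at most $\Xi$.

Expanding the perturbed product shows that it differs from the unperturbed one by at most $\Xi((1+C\eta_0\Xi)^K-1)$. All relative errors at layer $D$ are therefore below $1/K$. With (2), this proves the first three statements.

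Finally, condition on the directions $u_1^\pm$, on $\gamma_1^-$, and on all later layers. Then $\ln(H^+/H^-)$ at initialization is a constant plus the logarithm of a chi variable, whose density is at most $C\sqrt m$. So the last statement fails with probability $O(m^{-1/2})+o(1)$. ∎

## Appendix D: Proof of Theorem 1

We work on the events above, so the rest of the argument is deterministic. The *length* of the flow is $\int\|\dot\theta\|\,dt$.

*Step 0: The initial phase.* Run the flow until $L=1-1/K$, or the length reaches $\eta_0$, or $\max(|a|,|b|)=1/\max_i|x_i|$. Until then, $\dot w=\mu_+h_D^+-\mu_-h_D^-$.

By Lemma 5, $d_D$ is exponentially small in $K/m$, and $\|\dot w\|\ge(H^++H^-)/(2m)$. The direction of $\dot w$, and hence that of $w$, stays within $o(1)$ of a fixed one of $\pm\bar u_D$. Thus $ab>0$ for $t>0$, and
$$1-L=\langle w,\dot w\rangle\ge\max(|a|,|b|)/(4m).$$
By (3), the length is at most $\int-\dot L/\|\dot w\|\,dt\le e^{-cK/m}$. So the phase ends at a finite time $t_0$ with $L=1-1/K$.

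We assume $a,b>0$ at $t_0$. The other case follows by exchanging the two classes and negating $w$.

Fix a good barrier with middle $k$. Let $T\le\infty$ be the first time at which one of the following occurs:

- (i) a layer of the barrier has moved by $\epsilon$;
- (ii) a later hidden layer has moved by $\eta$;
- (iii) the length reaches $K$.

Steps 1–4 show that (ii) and (iii) do not occur at $T$. They concern the interval from $t_0$ to $T$, on which (P) applies and $\|W_l\|,\|w\|\le2K$.

*Step 1: The two outputs have the same sign.* By (12) and Lemmas 4 and 5,
$$H^\pm=\gamma_1^\pm\cdots\gamma_k^\pm\;e^{(\nu+o(1))K/m}. \tag{13}$$
The product of gains is at most $(2K)^M=e^{o(K/m)}$. Since $\lambda_0>\nu$, there is $\varsigma=e^{-cK/m}$ such that
$$\max(1,\|w\|H^\pm)\,e^{-\lambda(D-k)}\le\varsigma. \tag{14}$$

If both $H^\pm$ are positive, Lemma 4 gives $|a/H^+-b/H^-|\le\|w\|e^{-\lambda(D-k)}$. So $ab<0$ would force $|a|,|b|\le\varsigma$, which contradicts $L\le1-1/K$. The origin is excluded for the same reason. By continuity, $a,b\ge0$ throughout.

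Convexity gives $L\ge1-\mu_+a+\mu_-b$, so $a\ge c/K$. With $r=H^-/H^+$, it follows that
$$ra=b\,(1+O(K\varsigma)). \tag{15}$$
This also holds when $H^-=0$. Moreover, $\mu_-b\le\ell_-(-b)\le1$ and $\beta\ge\mu_-$. Hence $b\le C$ and $B\ge0$. By (4) and (12),
$$\int_{t_0}^TB\,dt\le3m. \tag{16}$$

*Step 2: The output layer stays small.* Let $\Gamma=e^{m^2}$. We claim that $|A-B|\le\|\dot\theta\|/\Gamma$ almost everywhere.

Suppose that this fails at a time where Lemma 1 holds. Then $\dot\theta\ne0$ by (5), so Lemma 2 applies. Note that $\Gamma^{9M^3}=e^{o(K/m)}$ and $\nu>0$.

If $|A|\ge|B|$, then (13) gives $H^+\ge e^{cK/m}$. In this case $\alpha\ne0$, which together with $\ell_+(a)\le1$ forces $a\le C$. If $|B|\ge|A|$, then $H^-\ge e^{cK/m}$, and (15) gives $a/H^+\le2b/H^-$. In both cases $a/H^+\le Ce^{-cK/m}$.

By (14) and (15),
$$\frac a{H^+}\langle\dot w,u_D^+\rangle=A-B\,(1+O(K\varsigma)).$$
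Since $B\le2K\|\dot\theta\|$, we get $|A-B|\le CK^2e^{-cK/m}\|\dot\theta\|<\|\dot\theta\|/\Gamma$. This contradiction proves the claim.

It follows that $\int_{t_0}^T|A-B|\,dt\le K/\Gamma$. Then (4) and (16) give
$$\|w\|\le e^{-m^2/3},\qquad \gamma_1^\pm\le C\sqrt m. \tag{17}$$

*Step 3: Later layers are shielded.* Let $k+n<l\le D$, and put $Y_l=\Sigma_DW_D\cdots\Sigma_{l+1}W_{l+1}$. By Lemma 4,
$$\dot W_l=\Sigma_lY_l^\top w\,(\alpha h_{l-1}^+-\beta h_{l-1}^-)^\top .$$

Apply Lemma 4 from layer $l$ to $h_l^+$ and to any $h$ in the ball of radius $\eta$ around $\bar u_l$. It gives
$$|w^\top Y_lh|\le C\big(a+\|w\|H^+e^{-\lambda(D-l)}\big)/\|h_l^+\|.$$
A linear functional bounded by a number on a ball of radius $\eta$ has norm at most that number divided by $\eta$. Hence
$$\|Y_l^\top w\|\,\|h_{l-1}^+\|\le C\eta^{-1}\big(a+\|w\|H^+e^{-\lambda(D-l)}\big).$$

Lemma 4, applied from layer $k$, and (15) also give
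$$\frac{\|\alpha h_{l-1}^+-\beta h_{l-1}^-\|}{\|h_{l-1}^+\|}\le|\alpha-\beta r|+C\beta re^{-\lambda(l-k)}\le\frac{\|\dot w\|}{H^+}+C\frac Ba\,e^{-\lambda(l-k)}.$$

Multiply the last two bounds, and use $c/K\le a\le\|w\|H^+$ and (14). The result is
$$\|\dot W_l\|\le C\eta^{-1}\big(\|w\|\|\dot w\|+B\,(e^{-\lambda n}+K\varsigma)\big).$$
By (16) and (17), the integral of the right side is $o(\eta)$. So (ii) does not occur.

*Step 4: The flow is short.* Let $\Delta=L-\min\ell_+-\ell_-(0)$. It is nonincreasing and lies in $[0,1]$. We split time into two sets.

First suppose that $a$ does not minimize $\ell_+$. Then $|\alpha|\ge c$, because $\ell_+$ has finitely many slopes. By (5) and (17),
$$\|\dot\theta\|\ge ca/\sqrt m\ge c(1-L)/\sqrt m. \tag{18}$$
These times contribute length at most $C\sqrt m\int-\dot L/(1-L)\,dt\le C\sqrt m\ln K$.

Now suppose that $a$ minimizes $\ell_+$. Then $a\ge c$, and convexity gives $\mu_-b\le\Delta\le B$. Times with $\Delta=0$ contribute no length. By the Cauchy–Schwarz inequality and (16), times with $\Delta\ge K^{-2M}$ contribute at most
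$$\Big(\int B\,dt\Big)^{1/2}\Big(\int\frac{-\dot\Delta}{\Delta}\,dt\Big)^{1/2}\le\sqrt{6mM\ln K}.$$

It remains to treat $0<\Delta<K^{-2M}$. By (3) and (6), $d_{l-1}B\le2\gamma_l^-\|\dot\theta\|$ for $l\ge2$. Also $\gamma_l^+\le\gamma_l^-+2Kd_{l-1}$ and $B\le2K\|\dot\theta\|$. Therefore
$$\gamma_l^+/\gamma_l^-\le6K\|\dot\theta\|/B,$$
and the right side is at least 1. The same bound holds for $l=1$ by (5).

The product of the left sides over $l\le k$ is $\|h_k^+\|/\|h_k^-\|$. By Lemma 4 and (15), it is at least $c/r\ge c/\Delta$. Since $k\le M$ and $B\ge\Delta$, we obtain
$$\|\dot\theta\|\ge c\,\Delta^{1-1/M}/K. \tag{19}$$
These times contribute at most $CK\int_0^{K^{-2M}}\Delta^{1/M-1}d\Delta=CM/K$.

Since $\ln K\le m$, the total length up to $T$ is at most $Cm\sqrt M<K$. So (iii) does not occur.

*Step 5: Some barrier is never broken.* For each good barrier, we have shown that $T$ is the first time one of its own layers moves by $\epsilon$. Up to that time, all later hidden layers move by less than $\eta$, and the length is at most $Cm\sqrt M$.

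Suppose that $T<\infty$ for every good barrier. These times then increase with the index of the barrier, and between consecutive ones the flow travels at least $\epsilon-\eta$. Hence
$$(J/2-1)(\epsilon-\eta)\le Cm\sqrt M\le Cm^3\sqrt J .$$
This contradicts $\epsilon\sqrt J\ge m^{7/2}$. So $T=\infty$ for some good barrier, and Steps 0 and 1 prove the first assertion.

The length is finite, so the weights converge. The bounds (18) and (19) cover almost all times with $\Delta>0$, since the derivation of (19) did not use $\Delta<K^{-2M}$. As $\int\|\dot\theta\|^2dt\le1$, they force $\Delta\to0$.

Because $\Delta\ge\ell_+(a)-\min\ell_++\mu_-b$, in the limit $b=0$ and $a\ge c$ minimizes $\ell_+$. Then (15) gives $H^-=0$, and (17) gives $H^+\ge a/\|w\|>e^m$. ∎

## Appendix E: Proof of Theorem 2

While $\|\theta-\theta(0)\|\le\eta_0$, Lemma 5 shows that the least singular value of $[h_D^+\ \ h_D^-]$ is at least
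$$\frac{\|h_D^+\wedge h_D^-\|}{H^++H^-}=e^{(\nu-1+o(1))K/m}.$$

If $L>\min\ell_++\min\ell_-$, then $\max(|\alpha|,|\beta|)\ge c$, because $\ell_\pm$ have finitely many slopes. Hence $\|\dot\theta\|\ge\|\dot w\|\ge e^{cK/m}$.

Since $\dot L=-\|\dot\theta\|^2$ and $L(0)=1$, the flow reaches the minimum within time $e^{-2cK/m}$ and length $e^{-cK/m}<\eta_0$. It therefore never leaves the ball, and it is constant afterwards. All minimizers of $\ell_\pm$ are positive, so $a>0>b$. Lemma 5 gives the values of $H^\pm$. ∎
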